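# The price of robustness in gradient-based MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barker proposal was designed to keep the $d^{1/3}$ cost of gradient-based Markov chain Monte Carlo while tolerating badly chosen step sizes. We ask how far both aims can be met at once by any reversible algorithm that builds its proposal from the gradient at the current point. Consider smooth, strongly log-concave product targets in which $k$ of the $d$ coordinates have unknown scales in $[\lambda,1]$. We show that, up to powers of $\log d$, the minimax mixing time from a warm start is
$$\max\big\{d^{1/3},\ \min\big(k^{1/3}\lambda^{-2},\ k^{8/11}d^{3/11}\big)\big\}.$$
Thus about $d^{1/12}$ arbitrarily narrow coordinates can be absorbed without changing the exponent $1/3$, while if every scale is unknown then order $d$ iterations are necessary. A single coordinate with unknown scale in $[1,\lambda]$ costs $\min(\lambda^2d^{1/3},d^{7/9})$. The lower bounds require no regularity of the proposal. They are attained by a Barker proposal in which the gradient governs the size of each jump as well as its sign.

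## 1 Introduction

Gradients make Metropolis–Hastings algorithms faster in high dimensions. On smooth product targets, the random walk Metropolis (RWM) needs order $d$ iterations per effective sample (Roberts et al., 1997), and the Metropolis-adjusted Langevin algorithm (MALA) needs order $d^{1/3}$ (Roberts and Rosenthal, 1998). These figures presuppose that the scale of every coordinate is known. Livingstone and Zanella (2022) studied what happens when some coordinates are shrunk by a factor $\lambda$ and the algorithm is not retuned. With one such coordinate, the spectral gap of MALA is exponentially small in a power of $1/\lambda$, whereas those of RWM and of their Barker proposal are $\Theta(\lambda)$. When correctly tuned, the Barker proposal also has the $d^{1/3}$ cost of MALA (Vogrinc et al., 2023).

The two guarantees concern different targets. One fixes $d$ and sends $\lambda$ to zero, and the other fixes $\lambda=1$ and sends $d$ to infinity. They leave open what can be achieved on a target that is both high-dimensional and badly scaled.

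Existing results address this one algorithm at a time. Scaling limits for heterogeneous products give the step size that a specified proposal must use (Bédard, 2007; Beskos et al., 2009; Dobson et al., 2026). Beskos et al. (2018) found costs of order $\lambda^{-1}$ or $\lambda^{-2}$ for RWM on ridged densities. Randomising the step size makes the loss polynomial in $1/\lambda$ for a wide range of kernels (Grazzi et al., 2026). Lower bounds are known for MALA and Hamiltonian Monte Carlo (Chewi et al., 2021; Lee et al., 2021) and for multiproposal schemes (Pozza and Zanella, 2024). We know of no result that determines the best trade-off between robustness and dimension over all gradient-based proposals.

This article determines that trade-off for product targets, up to logarithmic factors. Section 2 gives lower bounds for every reversible scheme whose proposal depends on the target through the current gradient. Section 3 gives a modified Barker proposal that attains them. Its cost stays bounded as $\lambda\downarrow0$ or $\lambda\uparrow\infty$, so polynomial deterioration in $\lambda$ can be avoided altogether. The unavoidable price appears instead in the exponent of $d$. Section 4 discusses the scope of the results, and the supplement contains all proofs.

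### 1.1 Setup and notation

We write targets as $\pi\propto e^{-U}$ and put $a=\nabla U(x)=-\nabla\log\pi(x)$. For a $\pi$-reversible kernel $P$, let
$$\mathcal E(P,f)=\frac12\int\{f(y)-f(x)\}^2\,\pi(dx)P(x,dy),\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathcal E(P,f)}{\mathrm{Var}_\pi f}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. In particular, these constants do not depend on $d$, $k$, $\lambda$ or the proposal.

## 2 Limits to robustness

### 2.1 Targets and algorithms

Let $\mathcal V$ be the set of $V\in C^3(\mathbb R)$ with $1/2\le V''\le2$ and $|V'''|\le1$. For $1\le k\le d$ and $\lambda>0$, let $\Pi(d,k,\lambda)$ be the set of targets satisfying the following condition.

**Condition 2.1.** The density is $\pi(x)\propto\exp\{-\sum_{i=1}^dV_i(x_i/\eta_i)\}$. Each $V_i$ belongs to $\mathcal V$, each scale $\eta_i$ lies between $\lambda$ and $1$, and at most $k$ of the scales differ from $1$.

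An algorithm may be designed with knowledge of $d$, $k$ and $\lambda$. It is not told which coordinates are badly scaled, or by how much.

A *first-order scheme* consists of a Markov kernel $Q(a,dz)$ on $\mathbb R^d$ and, for each target $\pi$, a $\pi$-reversible kernel $P_\pi$ such that
$$P_\pi(x,x+B)\le Q(\nabla U(x),B)\qquad\text{for all Borel sets }B\not\ni0. \tag{1}$$
In words, an increment is drawn from a distribution determined by the gradient and is then accepted or rejected by any reversible rule. The kernel $Q$ need not have a density, be continuous in $a$, or treat coordinates independently. The class contains RWM, MALA, tamed and truncated MALA, and all first-order locally-balanced proposals. It is closed under fixed preconditioning, random step sizes and mixtures. Allowing $Q$ to depend also on $x$ does not change our results (Remark B.1).

### 2.2 Measure of performance

We use the mixing time from a warm start,
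$$\tau(P)=\min\Big\{t:\ \sup_{\pi_0\le2\pi}\|\pi_0P^t-\pi\|_{TV}\le\tfrac14\Big\},$$
where the supremum is over probability measures. The quantity of interest is
$$\tau^*(d,k,\lambda)=\inf_{\text{first-order schemes}}\ \ \sup_{\pi\in\Pi(d,k,\lambda)}\tau(P_\pi).$$

### 2.3 The small $\lambda$ regime

As a benchmark, we first record that no choice of step size protects the standard algorithms. The rates below agree with those found for RWM by Beskos et al. (2018).

**Proposition 2.1.** *Let $\lambda\le1$ and $k<d$. Consider RWM, MALA or the Barker scheme with Gaussian noise and any step size, or any fixed mixture of these kernels. Then $\tau(P_\pi)\gtrsim\lambda^{-\min(k,2)}$ for some Gaussian $\pi\in\Pi(d,k,\lambda)$.*

For $\lambda\le1$, define
$$T(d,k,\lambda)=\max\big\{d^{1/3},\ \min\big(k^{1/3}\lambda^{-2},\ k^{8/11}d^{3/11}\big)\big\}. \tag{2}$$

**Theorem 2.1.** *Let $\lambda\le1$. For every first-order scheme there is a $\pi\in\Pi(d,k,\lambda)$ such that*
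$$\tau(P_\pi)\gtrsim T(d,k,\lambda)\qquad\text{and}\qquad \mathrm{Gap}(P_\pi)\lesssim1/T(d,k,\lambda).$$

The terms $d^{1/3}$ and $k^{1/3}\lambda^{-2}$ are those suggested by scaling theory for MALA when the step size is reduced to suit the narrow coordinates. The remaining term has the following informal explanation.

Suppose that each coordinate with a gradient of order one jumps a distance $\sigma$ with probability $p$, so that mixing takes $1/(p\sigma^2)$ iterations. The usual third-order error requires $dp\sigma^6\lesssim1$. To protect narrow coordinates, the jump must be switched off when the gradient is large.

However, a coordinate of scale $\eta$ has a gradient of order one with probability about $\eta$, and a jump then changes this gradient by about $\sigma/\eta^2$. If $\eta\lesssim\sqrt\sigma$, the coordinate lands where the reverse jump is switched off, and the whole proposal is rejected. The worst scale is $\eta\asymp\sqrt\sigma$, which requires $kp\sqrt\sigma\lesssim1$. Optimising under these two constraints and $p\le1$ gives the cost $\max(d^{1/3},k^{8/11}d^{3/11})$.

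### 2.4 The large $\lambda$ regime

For $\lambda>1$ we take $k=1$ and define
$$T(d,1,\lambda)=\min\big(\lambda^2d^{1/3},\ d^{7/9}\big). \tag{3}$$

**Theorem 2.2.** *Let $\lambda>1$. For every first-order scheme there is a $\pi\in\Pi(d,1,\lambda)$ such that*
$$\tau(P_\pi)\gtrsim\frac{T(d,1,\lambda)}{\log(2d)}\qquad\text{and}\qquad\mathrm{Gap}(P_\pi)\lesssim\frac{\log(2d)}{T(d,1,\lambda)}.$$

Informally, ordinary steps explore a coordinate of scale $\eta>1$ in $\eta^2d^{1/3}$ iterations. A long jump is faster, but it must be aimed at the right coordinate, and about $d/\eta$ ordinary coordinates have an equally small gradient at any given time. The two costs coincide at $\eta=d^{2/9}$.

## 3 Attaining the limits

### 3.1 The Barker proposal with gradient-dependent noise

The Barker proposal draws a symmetric increment for each coordinate and lets the gradient choose its sign. We keep the sign rule and let the symmetric distribution depend on the partial derivative $a\in\mathbb R$.

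Let $\ell=C_0\log(2d)$ for a large constant $C_0$, and put $A=\sqrt\ell$ and $\delta=e^{-\ell}$. For $z\ne0$, define $\mu(a,z)=\mu_1(a,z)+\mu_2(a,z)$, where
$$\mu_1(a,z)=p\,\zeta(a)^2\,\frac{\mathbb I(|z|\le\sigma)}{|z|+\delta^2},\qquad 
\mu_2(a,z)=r\,\mathbb I(a\in\Gamma)\,\frac{|a|\,\mathbb I(|az|\le4\ell)}{|az|+\delta}. \tag{4}$$
The parameters $\sigma,p,r$, the cutoff $\zeta$ and the set $\Gamma$ are specified below. The two terms have masses $O(p\ell)$ and $O(r\ell)$, which will total at most $1/10$. The remaining mass $\mu(a,0)$ is placed at $z=0$.

The first term gives ordinary moves, which $\zeta$ can switch off gradually. The second gives moves measured in units of $1/|a|$, which therefore follow the scale of the coordinate.

**Algorithm 1** (one iteration from $x$). With probability $1/2$ remain at $x$. Otherwise:

1. Set $a=\nabla U(x)$, and draw $\xi_i\sim\mu(a_i,\cdot)$ independently for $i=1,\dots,d$.
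2. Independently for each $i$, set $z_i=\xi_i$ with probability $1/(1+e^{a_i\xi_i})$, and $z_i=-\xi_i$ otherwise.
3. Set $y=x+z$ and $a'=\nabla U(y)$. Move to $y$ with probability
$$\min\left\{1,\ \frac{\pi(y)}{\pi(x)}\prod_{i=1}^d\frac{\mu(a_i',z_i)\,(1+e^{a_iz_i})}{\mu(a_i,z_i)\,(1+e^{-a_i'z_i})}\right\}.$$

This is a first-order scheme and needs at most one new gradient per iteration. Its ingredients have precedents. Vogrinc et al. (2023) use noise with an atom at zero. The Hop kernel of Ludkin and Sherlock (2023) scales its steps by the inverse norm of the gradient. Log-uniform step lengths are a known device for searching at an unknown scale (Dietzfelbinger et al., 2010).

### 3.2 Tuning and mixing times

We use tuning (ii) below if $\lambda\le1$ and $k^{1/3}\lambda^{-2}>k^{8/11}d^{3/11}$. We use tuning (iii) if $\lambda>d^{2/9}$, and tuning (i) in all other cases.

| | $\sigma$ | $p$ | $\zeta(a)$ | $r$ | $\Gamma$ |
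|---|---|---|---|---|---|
| (i) | $\min(d^{-1/6},\lambda k^{-1/6})$ | $\ell^{-5}$ | $1$ | $0$ | $\emptyset$ |
| (ii) | $\max(d^{-1/6},(k/d)^{2/11})$ | $\ell^{-5}/(d\sigma^6)$ | $\min\{1,(3-\lvert a\rvert/A)_+\}$ | $\ell^{-3}/k$ | $\{\lvert a\rvert>A\}$ |
| (iii) | $d^{-1/6}$ | $\ell^{-5}$ | $1$ | $\ell^{-3}d^{-7/9}$ | $\{\lvert a\rvert\le Ad^{-2/9}\}$ |

**Theorem 3.1.** *Let $\lambda\le1$, or let $\lambda>1$ and $k=1$. Given $M\ge1$ and $\epsilon>0$, there are constants $C_0$ and $C$, depending only on $M$ and $\epsilon$, such that the kernel $P_\pi$ of Algorithm 1 satisfies*
$$\|\pi_0P_\pi^t-\pi\|_{TV}\le\epsilon\qquad\text{for all }t\ge C\,T(d,k,\lambda)\log^7(2d),$$
*for every $\pi\in\Pi(d,k,\lambda)$ and every initial distribution $\pi_0\le M\pi$.*

Together with Section 2, this answers our question.

**Corollary 3.1.** *In both regimes, $\tau^*(d,k,\lambda)$ equals $T(d,k,\lambda)$ up to absolute constants and powers of $\log(2d)$.*

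No factor of $\log\lambda$ is hidden here. Tunings (ii) and (iii) do not involve $\lambda$, so they need no bound on how badly the coordinates are scaled. Up to logarithms, the optimal costs without such a bound are as follows.

| Coordinates of unknown scale | Optimal mixing time |
|---|---|
| $k\le d^{1/12}$, arbitrarily narrow | $d^{1/3}$ |
| $d^{1/12}\le k\le d$, arbitrarily narrow | $k^{8/11}d^{3/11}$ |
| one, arbitrarily wide | $d^{7/9}$ |

When all coordinates have unknown scales, the cost is $\min(d^{1/3}\lambda^{-2},d)$. A ratio of $d^{1/3}$ between the largest and smallest scales therefore already forces order $d$ iterations.

## 4 Discussion

Robustness and efficiency are compatible when only a few coordinates are too narrow, and in that case much more is possible than the linear decay achieved by the original Barker proposal. Beyond about $d^{1/12}$ narrow coordinates the two aims conflict, however the proposal is designed.

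The results also reverse the usual ranking of the two tuning errors. For MALA, a step that is too large in one direction is far more damaging than one that is too small. For the best first-order scheme, one narrow coordinate costs at most logarithmic factors, while one wide coordinate changes the exponent from $1/3$ to $7/9$.

The lower bounds apply to any larger class of targets, including classes with dependence. They do not cover adaptive or non-reversible algorithms, proposals that use several gradients such as Hamiltonian Monte Carlo, or proposals that use second derivatives such as the manifold Barker scheme of Vu et al. (2026). They show that some such additional resource is needed to retain the $d^{1/3}$ cost under substantial heterogeneity.

The upper bound is proved only for product targets and warm starts. Its logarithmic factors have not been optimised, and we have not tested Algorithm 1 numerically. Natural next questions are whether it extends to dependent targets, and how the exponents change when many coordinates are too wide.

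## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.

Bédard, M. (2007). Weak convergence of Metropolis algorithms for non-i.i.d. target distributions. *Ann. Appl. Probab.* 17.

Beskos, A., Roberts, G. and Stuart, A. (2009). Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* 19.

Beskos, A., Roberts, G., Thiery, A. and Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

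Dietzfelbinger, M., Rowe, J. E., Wegener, I. and Woelfel, P. (2010). Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.* 19.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS* 34.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B* 84. arXiv:1908.11812.

Ludkin, M. and Sherlock, C. (2023). Hug and hop: a discrete-time, nonreversible Markov chain Monte Carlo algorithm. *Biometrika* 110.

Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

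Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.

Vogrinc, J., Livingstone, S. and Zanella, G. (2023). Optimal design of the Barker proposal and other locally balanced Metropolis–Hastings algorithms. *Biometrika* 110.

Vu, M., Livingstone, S. and Samartsidis, P. (2026). On skew-symmetric distributions and their use in Monte Carlo sampling algorithms: coordinate-free, Gibbs-style and manifold versions of the Barker proposal. arXiv:2610.01448.

---

# Supplement

## A Tools to bound mixing times

For a measure $F$ on pairs $(x,z)$, let $F^*$ be its image under the reversal $(x,z)\mapsto(x+z,-z)$. We call $F$ *symmetric* if $F=F^*$. We write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. For probability measures this is at most the Kullback–Leibler divergence $\mathrm{KL}(F\|G)$.

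Let $U=V(\cdot/\eta)$ with $V\in\mathcal V$, and let $\pi_U\propto e^{-U}$. Under $\pi_U$, the normalised gradient $w=\eta U'(x)$ has a density that is at most $2$ everywhere and is $\gtrsim1$ on $[-4,4]$, by comparison with Gaussians. Moreover,
$$\mathbb Ew^2\le2,\qquad \mathbb P(|w|>t)\le2e^{-t^2/4}. \tag{5}$$
The first bound follows by integration by parts. For the second, $V(x-t)\le V(x)-tV'(x)+t^2$ gives $\mathbb Ee^{tw}\le e^{t^2}$.

With $a=U'(x)$ and $a'=U'(x+z)$, the error of the trapezoid rule is
$$\Delta:=U(x+z)-U(x)-\frac{(a+a')z}{2}=-\frac{z^3}2\int_0^1t(1-t)\,U'''(x+tz)\,dt. \tag{6}$$

### A.1 A test function

For a target satisfying Condition 2.1, put $w_i=\eta_ia_i$ and let $b_i$ be the median of $|w_i|$. By (5), $b_i\le2$. Define
$$f_i(x)=\{1-100(|w_i|-b_i)_+\}_+,\qquad \phi_i(x,z)=\{f_i(x+z)-f_i(x)\}^2.$$
The function $\phi_i$ takes values in $[0,1]$, is invariant under reversal, and satisfies $\phi_i\lesssim\min(1,z_i^2/\eta_i^2)$. It vanishes unless $|w_i|\le3$ at $x$ or at $x+z$.

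**Lemma A.1.** *If $P$ is $\pi$-reversible, then $\tau(P)\gtrsim1/\mathcal E(P,f_i)$ and $\mathrm{Gap}(P)\lesssim\mathcal E(P,f_i)$.*

*Proof.* The set $S=\{f_i=1\}$ has probability $1/2$, and $\pi(0<f_i<1)\le0.04$. Hence $\mathrm{Var}_\pi f_i\gtrsim1$, which gives the second claim.

Let $t=\tau(P)$. Applying the definition of $\tau$ to $\pi_0=\pi(\cdot\mid S)$ shows that the stationary chain has $\mathbb P(X_0\in S,X_t\notin S)\ge1/8$. Therefore
$$1/8-0.04\le\mathbb E\{f_i(X_t)-f_i(X_0)\}^2\le2t\,\mathcal E(P,f_i).$$
The last step uses the spectral theorem and $1-y^t\le t(1-y)$ on $[-1,1]$. ∎

For a first-order scheme, let $W_\pi$ be the minimum of the measure $\pi(dx)Q(\nabla U(x),dz)$ and its reversal. By (1) and reversibility,
$$\mathcal E(P_\pi,f_i)\le\frac12\int\phi_i\,dW_\pi. \tag{7}$$

### A.2 Reduction to one dimension

Let $\rho$ be a prior on one-dimensional potentials of the form $V(\cdot/\eta)$. Draw $U_1,\dots,U_d$ independently from $\rho$, draw $x_i\sim\pi_{U_i}$ independently, set $a_i=U_i'(x_i)$, and draw $z\sim Q(a,\cdot)$. Denote the joint law by $\mathbf P$ and the marginal density of $a_i$ by $\bar p$. Reversal leaves the potentials unchanged, and $\mathbf P\wedge\mathbf P^*$ is the prior mixture of the measures $W_\pi$.

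The next lemma turns any $Q$ into a one-dimensional kernel that is nearly reversible for all the potentials simultaneously. Its entropy step is a standard fact about conditioning a product measure, as used by Csiszár (1984) and Raz (1998).

**Lemma A.2.** *Let $W\le\mathbf P$ be symmetric with total mass $m>0$. There is a sub-Markov kernel $q$ on $\mathbb R$ such that, for every measurable $\psi\ge0$,*
$$\frac1d\sum_i\int\psi(a_i,z_i)\,dW=\iint\psi(a,z)\,q(a,dz)\,\bar p(a)\,da, \tag{8}$$
*and such that the measures $F_U(dx,dz)=\pi_U(dx)\,q(U'(x),dz)$ satisfy*
$$\int H^2(F_U,F_U^*)\,\rho(dU)\le\frac{4m\log(1/m)}d. \tag{9}$$

*Proof.* Since $x_i$ is determined by $(U_i,a_i)$, we may use $a_i$ in place of $x_i$. Under $\mathbf P$, conditionally on the vectors $a$ and $z$, the $U_i$ are independent with the posterior laws $\rho(\cdot\mid a_i)$.

Let $\widehat W=W/m$, so that $\mathrm{KL}(\widehat W\|\mathbf P)\le\log(1/m)$. The chain rule, followed by superadditivity of relative entropy with respect to a product measure, gives
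$$\sum_i\mathbb E_{\widehat W}\,\mathrm{KL}\big(\widehat W(U_i\in\cdot\mid a,z)\,\big\|\,\rho(\cdot\mid a_i)\big)\le\log(1/m).$$
Let $M$ be the average over $i$ of the $(U_i,a_i,z_i)$-marginals of $W$. Put $\widetilde M(dU,da,dz)=M(da,dz)\rho(dU\mid a)$. Convexity of relative entropy gives $\mathrm{KL}(M/m\,\|\,\widetilde M/m)\le d^{-1}\log(1/m)$, and so
$$H^2(M,\widetilde M)\le d^{-1}m\log(1/m).$$

The $a$-marginal of $M$ is at most $\bar p(a)da$. Hence $M(da,dz)=\bar p(a)da\,q(a,dz)$ for a sub-Markov kernel $q$, which is (8). By Bayes' formula, $\widetilde M$ is the measure $\rho(dU)F_U$. Since $M$ is symmetric, $H(\widetilde M,\widetilde M^*)\le2H(M,\widetilde M)$, which is (9). ∎

### A.3 Nearly reversible kernels on $\mathbb R$

Define $V_*\in\mathcal V$ by $V_*'(x)=x+\frac18\log\cosh x$. It satisfies $7/8\le V_*''\le9/8$ and $V_*'''>0$. Let $\rho_1$ be the prior that chooses $V_*$ with probability $1/2$, and otherwise chooses $hx^2/2$ with $h$ uniform on $[1/2,2]$. Let $\rho_\eta$ be its image under $V\mapsto V(\cdot/\eta)$.

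Fix a sub-Markov kernel $q$ and put $\mathcal H_\eta=\int H^2(F_U,F_U^*)\rho_\eta(dU)$. Choose a finite even measure $\nu$ on $\mathbb R\setminus\{0\}$ that dominates $\int e^{-a^2}q(a,\cdot)\,da$ there. On $\{z\ne0\}$, take the Lebesgue decomposition
$$da\,q(a,dz)=n(a,z)\,da\,\nu(dz)+\mathcal S(da,dz).$$
Define
$$D_\eta(z)=\iint\Big\{\sqrt{\pi_U(x)\,n(U'(x),z)}-\sqrt{\pi_U(x+z)\,n(U'(x+z),-z)}\Big\}^2dx\,\rho_\eta(dU).$$
Reversal preserves $dx\,\nu(dz)$, and $H^2$ is additive over absolutely continuous and singular parts. Therefore
$$\int D_\eta\,d\nu\le\mathcal H_\eta. \tag{10}$$
For fixed $z\neq0$, write
$$s=|z|,\qquad u(a)=e^{az/4}\sqrt{n(a,z)},\qquad R(B)^2=\frac1{2B}\int_{-B}^Bu(a)^2\,da.$$

**Lemma A.3.** *The singular part satisfies $\mathcal S(\{|a|\le4\})\lesssim\mathcal H_1$. For $\nu$-almost every $z$:*

*(a) $\displaystyle\int_{-B}^Bn(a,z)\,da\lesssim(1+Bs^{-6})\,D_1(z)$ whenever $0<B\le4$;*

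*(b) $R(B)^2\lesssim(\eta/s)^6D_\eta(z)$ whenever $s\le\eta$ and $s/\eta^2\le B\le4/\eta$;*

*(c) $R(s/\eta^2)\le R(4s/\eta^2)+C\{\eta D_\eta(z)/s\}^{1/2}$ whenever $s\le\eta$, where $C$ is an absolute constant.*

*Proof.* **The singular part.** Let $E$ be a $da\,\nu(dz)$-null set carrying $\mathcal S$. Write $F_h$ for $F_U$ with $U=hx^2/2$, in the coordinates $(a,z)$. Reversal is then $(a,z)\mapsto(a+hz,-z)$.

For $\nu$-almost every $z$ and every $a$, the set of $h$ with $(a+hz,-z)\in E$ is Lebesgue-null. By Fubini's theorem, $F_h^*(E)=0$ for almost every $h$. For these $h$ we have $F_h(E)\le H^2(F_h,F_h^*)$. The $N(0,h)$ density is bounded below on $[-4,4]$, so averaging over $h$ proves the claim.

**Consequences of the Gaussian targets.** Fix $z$, and write $D=D_1(z)$ and $v(a)=e^{-az/4}\sqrt{n(a,-z)}$. By the definition of $\Delta$, the inner integral in $D$ equals
$$\int\pi_U(x)\,e^{-az/2}\{u(a)-e^{-\Delta/2}v(a')\}^2dx. \tag{11}$$
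For a Gaussian, $\Delta=0$ and $a'=a+hz$. Put
$$\chi(a)=\int_{1/2}^2\{u(a)-v(a+hz)\}^2dh,\qquad\omega(a)=e^{-a^2-az/2}.$$
The $N(0,h)$ density is $\gtrsim e^{-a^2}$, so
$$\int\omega(a)\chi(a)\,da\lesssim D. \tag{12}$$
If $|a-b|\le s/2$, the intervals $a+z[1/2,2]$ and $b+z[1/2,2]$ overlap in length at least $s$. Comparing both $u(a)$ and $u(b)$ with $v$ on the overlap gives
$$\{u(a)-u(b)\}^2\le2\chi(a)+2\chi(b). \tag{13}$$

Suppose that $s\le1$ and $s\le B\le4$. Divide $[-B,B]$ into $K\asymp B/s$ equal cells of length between $s/8$ and $s/4$. In cell $j$, choose a point $a_j$ at which $\chi$ is at most its average over the cell. By (13) and the Cauchy–Schwarz inequality, $\{u(a)-u(a_1)\}^2\lesssim\chi(a)+K\sum_j\chi(a_j)$ on $[-B,B]$. Since $\omega\gtrsim1$ there, integration shows that $c_B=u(a_1)$ satisfies
$$\int_{-B}^B(u-c_B)^2\,da\lesssim(B/s)^2D. \tag{14}$$

**Consequences of the non-Gaussian target.** Now allow any $z\ne0$, take $U=V_*$, and regard $a'$ as a function of $a\in[-4,4]$. For $t\in[0,1/4]$, set $b=a-tz$. Then
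$$-b^2-bz/2\ge-2a^2-2t^2z^2-az/2+tz^2/2\ge-32-az/2.$$
Thus $e^{-az/2}\lesssim\min\{\omega(a),\omega(b)\}$, uniformly in $z$. By (13),
$$e^{-az/2}\{u(a)-v(a')\}^2\lesssim\omega(a)\chi(a)+\omega(b)\chi(b)+\omega(b)\{u(b)-v(a')\}^2.$$

Integrate over $(a,t)\in[-4,4]\times[0,1/4]$. The first two terms contribute $\lesssim D$ by (12). In the third, change variables to $(b,h)$, where $h=(a'-b)/z\in[7/8,11/8]$. This map is injective because $a'$ determines $a$, and its Jacobian is $da'/da\in[7/9,9/7]$. So (12) bounds the third term too, and
$$\int_{-4}^4e^{-az/2}\{u(a)-v(a')\}^2da\lesssim D.$$

By (11), the same bound holds with $e^{-\Delta/2}v(a')$ in place of $v(a')$. For $u,v\ge0$,
$$(1-e^{-|\Delta|/2})\,u\le|u-v|+|u-e^{-\Delta/2}v|.$$
Also $|\Delta|\gtrsim\min(s,1)^3$ for $|a|\le4$. This follows from (6), since $V_*'''$ is positive everywhere and bounded below within distance one of $x$. Combining these facts gives
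$$\int_{-4}^4n(a,z)\,da\lesssim\min(s,1)^{-6}D. \tag{15}$$

**Conclusion.** If $s\ge1$, then (15) gives (a). If $s<1$, then $n\asymp u^2$ on $[-4,4]$, and (14) and (15) give $c_4^2\lesssim s^{-6}D$. Comparing both constants with $u$ on $[-s,s]$ gives $c_s^2\lesssim c_4^2+s^{-3}D\lesssim s^{-6}D$. Hence
$$\int_{-B}^Bu^2\lesssim\begin{cases}Bc_4^2+s^{-2}D\lesssim Bs^{-6}D,&s\le B\le4,\\ Bc_s^2+D\lesssim(1+Bs^{-6})D,&B<s.\end{cases}$$
This proves (a), and (b) follows for $\eta=1$.

By (14), both $R(s)$ and $R(4s)$ lie within $O(\sqrt{D/s})$ of $c_{4s}$. This proves (c) for $\eta=1$. The argument for fixed $z$ applies to arbitrary non-negative functions $n(\cdot,\pm z)$, so the substitution $(a,z)\mapsto(\eta a,z/\eta)$ gives (b) and (c) for general $\eta$. ∎

### A.4 From one dimension to a product

The upper bound uses the following weak Poincaré inequality. See Andrieu et al. (2022) for the use of such inequalities in MCMC. Here and in Section C we use the coordinates $(x,y)$ with $y=x+z$, so that reversal exchanges $x$ and $y$.

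**Lemma A.4.** *Let $P$ be the Metropolis–Hastings kernel with target $\pi=\bigotimes_i\pi_i$ and candidate kernel $\bigotimes_iQ_i$. Put $F_i(dx,dy)=\pi_i(dx)Q_i(x,dy)$, and let $\ell\ge1$. Suppose that there are numbers $\varepsilon_i\ge0$ and random triples $(X_i,Y_i,L_i)$, each equal in law to $(Y_i,X_i,-L_i)$, such that:*

1. *$F_i(B)\ge e^{-\varepsilon_i}\,\mathbb E[e^{L_i};(X_i,Y_i)\in B]$ for every Borel set $B$;*
2. *$|L_i|\le1/\ell$ and $\sum_i\varepsilon_i\le1/\ell$;*
3. *the reversible kernel taking $X_i$ to $Y_i$ has holding probability at least $1/2$ and spectral gap at least $\gamma$.*

*Then every measurable $f:\mathbb R^d\to[0,1]$ satisfies*
$$\mathrm{Var}_\pi f\le\gamma^{-1}\{e^6\,\mathcal E(P,f)+e^{-\ell}\}+3\ell^{-1/2}.$$

*Proof.* Take the triples to be independent and put $L=\sum_iL_i$. The first assumption gives $\mathbb E\cosh L_i\le e^{\varepsilon_i}$, so $\mathbb EL_i^2\le4\varepsilon_i$. Each $L_i$ has an even distribution, and hence
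$$\mathbb E|L|\le2\ell^{-1/2},\qquad\mathbb Ee^{\pm\ell L}\le\prod_i(1+\ell^2\mathbb EL_i^2)\le e^{4\ell}.$$
In particular $\mathbb P(|L|>5)\le2e^{-\ell}$.

The measure $B\mapsto e^{-1/\ell}\,\mathbb E[e^{-|L|};(X,Y)\in B]$ is symmetric and lies below $F=\bigotimes_iF_i$. It therefore lies below $F\wedge F^*$, and so below $\pi(dx)P(x,dy)$. Splitting on the event $\{|L|\le5\}$ gives
$$\tfrac12\mathbb E\{f(Y)-f(X)\}^2\le e^6\mathcal E(P,f)+e^{-\ell}.$$
Taking first marginals shows that the law of $X$ is within $1/\ell+\mathbb E|L|\le3\ell^{-1/2}$ of $\pi$ in total variation. Hence $\mathrm{Var}_\pi f\le\mathrm{Var}f(X)+3\ell^{-1/2}$.

Finally, the kernels in the third assumption are positive semidefinite, so their tensor product has gap at least $\gamma$. Thus $\mathrm{Var}f(X)\le(2\gamma)^{-1}\mathbb E\{f(Y)-f(X)\}^2$. ∎

## B Proofs for Section 2

Throughout, $T=T(d,k,\lambda)$. Note that $1\le T\le d$.

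### B.1 Proof of Proposition 2.1

Take a Gaussian product target in which $j=\min(k,2)$ coordinates have standard deviation $\lambda$. The others, including the first, have standard deviation $1$. Fix a step size $\sigma$, and let $F_i$ be the joint density of the current and proposed values of coordinate $i$.

The accepted moves have density at most $\prod_i\sqrt{F_iF_i^*}$, and each factor has mass at most one. For all three algorithms the one-dimensional proposal density is at most $1/\sigma$. A narrow factor therefore has mass at most $\sigma^{-1}(\int\sqrt{\pi_i})^2\lesssim\lambda/\sigma$. Also,
$$\int\min(1,z_1^2)\sqrt{F_1F_1^*}\le\int\min(1,z_1^2)F_1\lesssim\min(1,\sigma^2).$$
Hence $\mathcal E(P_\pi,f_1)\lesssim\min(1,\sigma^2)\min(1,\lambda/\sigma)^j\le\lambda^j$. This bound is preserved by mixtures, and Lemma A.1 applies. ∎

### B.2 Proof of Theorem 2.1

Rounding $\lambda$ up to a power of two shrinks the class and changes $T$ by a factor of at most four. We may therefore assume that $\lambda$ is a power of two. Put
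$$s_*=(k/d)^{2/11},\qquad T_0=k^{8/11}d^{3/11}=ds_*^4=ks_*^{-3/2}.$$

**The prior.** Let $\theta_\eta=\eta^{1/2}s_*^{-1/4}$ for the powers of two $\eta\in[\lambda,\sqrt{s_*}]$. These weights sum to less than $4$. Define
$$\rho=\frac k{20d}\Big(\rho_\lambda+\sum_\eta\theta_\eta\rho_\eta\Big)+c\,\rho_1,$$
where $c\ge3/4$ makes the total mass one.

Apply Lemma A.2 to $W=\mathbf P\wedge\mathbf P^*$, taking $q=0$ if $W=0$. By (9) and (10), the function
$$\mathcal D(z)=dD_1(z)+kD_\lambda(z)+k\sum_\eta\theta_\eta D_\eta(z)$$
satisfies $\int\mathcal D\,d\nu\lesssim1$. Also $\mathcal H_1\lesssim1/d$.

**A bound for each jump size.** Let $N(z)=\int_{-3}^3n(a,z)\,da$ and $\bar s=\min(s,1)$. We claim that
$$\bar s^2N(z)\lesssim\mathcal D(z)/T\qquad\text{whenever }T\bar s^2>1. \tag{16}$$

Lemma A.3(a) gives $\bar s^2N\lesssim\mathcal D/(d\bar s^4)$. If $T\le16d^{1/3}$, then $d\bar s^4\ge d/T^2\gtrsim T$, and (16) follows. We may thus assume $T>16d^{1/3}$, so that $T=\min(k^{1/3}\lambda^{-2},T_0)$ and $\lambda<1/4$. In particular,
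$$(\lambda/s)^6D_\lambda\le\frac{\mathcal D}{(Ts^2)^3}\le\frac{\mathcal D}{Ts^2}. \tag{17}$$

*Case 1: $s\ge s_*/12$.* Here $d\bar s^4\gtrsim T_0\ge T$, so (16) follows as before.

*Case 2: $s\le3\lambda^2$.* Here $s\le\lambda$. Lemma A.3(b), with $\eta=\lambda$ and $B=3$, gives $N\lesssim(\lambda/s)^6D_\lambda$. Now apply (17).

*Case 3: $3\lambda^2<s<s_*/12$.* Let $\eta_0$ be the largest power of two with $s/\eta_0^2\ge3$. Then $s/\eta_0^2<12$ and $\max(s,\lambda)\le\eta_0\le\sqrt s$. Let $\eta_1\le\eta_0$ be the smallest power of two that is at least $\max(s,\lambda)$. Every power of two in $[\eta_1,\eta_0]$ occurs in the prior.

Since $4s/\eta^2=s/(\eta/2)^2$, iterating Lemma A.3(c) gives
$$\sqrt N\lesssim R(s/\eta_0^2)\le R(s/\eta_1^2)+C\sum_{\eta_1<\eta\le\eta_0}(\eta D_\eta/s)^{1/2}.$$
We have $D_\eta\le\mathcal Ds_*^{1/4}/(k\eta^{1/2})$. The sum is therefore dominated by a geometric series, and its square is
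$$\lesssim\frac{\mathcal Ds_*^{1/4}\eta_0^{1/2}}{ks}\le\frac{\mathcal Ds_*^{1/4}}{ks^{3/4}}\le\frac{\mathcal Ds_*^{3/2}}{ks^2}=\frac{\mathcal D}{T_0s^2}. \tag{18}$$

To bound $R(s/\eta_1^2)$ we use Lemma A.3(b). If $s\le\lambda$, then $\eta_1=\lambda$ and (17) applies. If $s>\lambda$, then $s\le\eta_1<2s$, so
$$R(s/\eta_1^2)^2\lesssim D_{\eta_1}\le\frac{\mathcal Ds_*^{1/4}}{ks^{1/2}},$$
which is at most the second expression in (18). This proves (16).

**Conclusion.** Since $q$ is sub-Markov, $\int N\,d\nu\le6$, so jumps with $T\bar s^2\le1$ contribute at most $6/T$ to $\int\bar s^2N\,d\nu$. Adding (16) and the singular part, whose mass on $\{|a|\le3\}$ is $\lesssim1/d$, gives
$$\int_{-3}^3\int\min(1,z^2)\,q(a,dz)\,da\lesssim1/T.$$
Put $J_i(\pi)=\int\mathbb I(|a_i|\le3)\min(1,z_i^2)\,dW_\pi$. Since $\bar p\le2$, identity (8) shows that the prior mean of $d^{-1}\sum_iJ_i(\pi)$ is $\lesssim1/T$.

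The expected number of scales different from $1$ is at most $k/4$. With probability at least $1/2$ there are therefore at most $k/2$ of them. On this event, $\pi\in\Pi(d,k,\lambda)$ and at least $d/2$ coordinates have unit scale. Hence some $\pi$ in the class has a unit-scale coordinate $i$ with $J_i(\pi)\lesssim1/T$. By symmetry of $W_\pi$, $\int\phi_i\,dW_\pi\lesssim J_i(\pi)$. Inequality (7) and Lemma A.1 complete the proof. ∎

### B.3 Proof of Theorem 2.2

The case $d=1$ is trivial, so assume $d\ge2$. Put $\Lambda=\min(\lambda,d^{2/9})$ and $B=3/\Lambda$, so that $T=\Lambda^2d^{1/3}$.

Let $\mathbf P_0$ be the law of Section A.2 with prior $\rho_1$. Let $\mathbf P_i$ be defined in the same way, except that coordinate $i$ has target $N(0,\Lambda^2)$. Let $W_i=\phi_i\cdot(\mathbf P_i\wedge\mathbf P_i^*)$, a symmetric measure with mass $m_i$. By (7) and Lemma A.1, it suffices to show that $\min_im_i\lesssim(\log d)/T$. We may assume that every $m_i\ge1/d$.

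Define $\psi(a,z)=\mathbb I(|a|\le B)\min(1,\Lambda z^6)$. By Lemma A.3(a), the bound on the singular part, and (10), every sub-Markov kernel $q$ satisfies
$$\iint\psi(a,z)\,q(a,dz)\,da\lesssim\mathcal H_1.$$
After coordinate $i$ is integrated out, $\mathbf P_i$ has the form of Section A.2 in dimension $d-1$, and the marginal of $W_i$ is a symmetric measure below it. Lemma A.2 therefore gives
$$\int\sum_{j\ne i}\psi(a_j,z_j)\,dW_i\lesssim m_i\log(1/m_i)\le m_i\log d.$$

By Markov's inequality and $\psi\le1$, there is a $\kappa\asymp\log d$ such that the event $E=\{\sum_{j=1}^d\psi(a_j,z_j)\le\kappa\}$ has $W_i(E)\ge3m_i/4$ for every $i$. By symmetry and the support of $\phi_i$, also $W_i(|a_i|\le B)\ge m_i/2$. On $\{|a_i|\le B\}$, the law of $(a,z)$ under $\mathbf P_i$ has density $\lesssim\Lambda$ with respect to its law under $\mathbf P_0$. It follows that
$$m_i\lesssim\Lambda\,\mathbb E_0\big[\mathbb I_E\,\mathbb I(|a_i|\le B)\min(1,z_i^2/\Lambda^2)\big].$$

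Separating $|z|\le d^{-1/6}$ from larger $|z|$, and using $\Lambda^3\le d^{2/3}$, gives
$$\min(1,z^2/\Lambda^2)\le d^{-1/3}\Lambda^{-2}+d^{2/3}\Lambda^{-3}\min(1,\Lambda z^6).$$
Since $\mathbf P_0(|a_i|\le B)\lesssim1/\Lambda$, summing over $i$ yields $\sum_im_i\lesssim(1+\kappa)d^{2/3}\Lambda^{-2}$. Dividing by $d$ completes the proof. ∎

**Remark B.1.** Suppose that the proposal is $Q(x,a,dz)$, and let $Q_K$ be its average over $x\in[-K,K]^d$. Apply the proofs above to $Q_K$. The resulting target $\pi$ has its mode at the origin and satisfies $\mathbb E_\pi\|x\|_1\lesssim d$.

Translate $\pi$ by a uniform vector in $[-K,K]^d$. After recentring, the averaged proposal measure is within $O(d/K)$ of $\pi(dx)Q_K(\nabla U(x),dz)$ in total variation, and the averaged measure of accepted moves is symmetric and lies below it. The average Dirichlet form of the translated test function thus exceeds the bound (7) for $Q_K$ by at most $O(d/K)$. The class $\Pi(d,k,\lambda)$ is translation invariant, so taking $K=d^2$ extends both theorems to such proposals.

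## C Proof of Theorem 3.1

We verify the assumptions of Lemma A.4, with $\gamma\gtrsim\ell^{-7}/T$, for the kernel $P$ given by steps 1–3 of Algorithm 1. The constant $C_0$ is taken large throughout. All three tunings satisfy $\delta\le d^{-1/2}\le\sigma\le1$.

### C.1 Construction of the triples

Fix a coordinate with scale $\eta$ and drop its index. Write $z=y-x$, $a=U'(x)$, $a'=U'(y)$ and $w=\eta a$. The proposal measure is $F=F^{(0)}+F^{(1)}+F^{(2)}$, where $F^{(0)}$ lives on the diagonal and, for $j=1,2$, $F^{(j)}$ has density
$$\pi(x)\,\mu_j(a,z)\,\frac2{1+e^{az}}.$$

Call the coordinate *extreme* if $\eta<\delta$ under tuning (ii), or if $\eta>d^{2/9}$ under tuning (iii). Set
$$\Omega=\begin{cases}\{\delta A<|w|\le A\}&\text{for an extreme coordinate,}\\ \{|w|\le A\}&\text{otherwise.}\end{cases}$$
By (5) and the density bound for $w$, $\pi(\Omega^c)\lesssim e^{-\ell/4}$. The set $\Omega$ has diameter at most $4A\eta$. For an extreme coordinate, $a\in\Gamma$ throughout $\Omega$.

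Let $L=\frac12\log(dF^{(1)}/dF^{(1)*})$. Define the symmetric measure $G=G^{(0)}+G^{(1)}+G^{(2)}$ on $\Omega\times\Omega$ by
$$G^{(0)}=F^{(0)},\qquad G^{(1)}=\mathbb I(|L|\le1/\ell)\sqrt{F^{(1)}F^{(1)*}},\qquad G^{(2)}=F^{(2)}\wedge F^{(2)*}.$$
Write $|G|=e^{-\varepsilon}$ for its mass. Draw $(X,Y)$, together with its component, from $G/|G|$. The third member of the triple is $L(X,Y)$ on the component $G^{(1)}$ and zero otherwise.

The required symmetry, the first assumption of Lemma A.4 and the bound $1/\ell$ on the third member hold by construction. On $\Omega$, the marginal of $G^{(0)}$ is at least $0.9\pi$ and that of $G$ is at most $e^{1/\ell}\pi$. The holding probability is therefore at least $1/2$.

### C.2 The discarded mass

Since $2/(1+e^{az})=e^{-az/2}/\cosh(az/2)$, we have
$$L=L_0+\log\frac{\zeta(a)}{\zeta(a')},\qquad 2L_0=\Delta+\log\cosh\frac{a'z}2-\log\cosh\frac{az}2.$$
On $\Omega\times\Omega$ we have $|a|,|a'|\le A/\eta$ and $|a'-a|\le2|z|/\eta^2$. With (6) and $|\tanh t|\le|t|$, this gives
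$$|L_0|\le A(|z|/\eta)^3. \tag{19}$$

Let $\beta=|F^{(1)}|-|G^{(1)}|$. By symmetry of $G^{(1)}$ and antisymmetry of $L$, the mass lost on $\Omega^2\cap\{|L|\le1/\ell\}$ equals $\int(\cosh L-1)\,dG^{(1)}$. Hence
$$\beta\le F^{(1)}\big((\Omega^2)^c\big)+\int_{\Omega^2}\min(1,\ell^2L^2)\,dF^{(1)}. \tag{20}$$
For a non-extreme coordinate with $\eta\ge\sigma$, an ordinary move changes $w$ by at most $2$. The first term of (20) is then at most $\pi(|w|>A/2)\lesssim e^{-\ell/16}$. There are four cases.

1. *The coordinate is non-extreme under (i) or (iii), or has $\eta=1$ under (ii).* Then $\eta\ge\sigma$ and $\zeta=1$ on $\Omega$. By (19) and (20),
$$\beta\lesssim e^{-\ell/16}+p\ell^3(\sigma/\eta)^6.$$

2. *Under (ii), $\sqrt\sigma\le\eta<1$.* In addition to the terms in case 1, there is a contribution from the cutoff. It arises only from $|a|\le3A$, an event of probability $\lesssim A\eta$. Moreover,
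$$\zeta(a)^2\min\Big\{1,\log^2\frac{\zeta(a)}{\zeta(a')}\Big\}\lesssim\{\zeta(a)-\zeta(a')\}^2\le\frac{4z^2}{A^2\eta^4},$$
including when $\zeta(a')=0$. Therefore
$$\beta\lesssim e^{-\ell/16}+p\ell^3\sigma^3+p\ell^2\sigma^2\eta^{-3}\lesssim e^{-\ell/16}+p\ell^3\sqrt\sigma.$$

3. *Under (ii), $\eta<\sqrt\sigma$.* Then $\beta\le|F^{(1)}|\lesssim p\ell A\eta\le p\ell^3\sqrt\sigma$.

4. *The coordinate is extreme under (iii).* There is at most one such coordinate, and $\beta\le|F^{(1)}|\lesssim\ell^{-4}$.

Under (i) and (iii), $\sum_i(\sigma/\eta_i)^6\le2$. Under (ii), $k\sqrt\sigma\le d\sigma^6=\ell^{-5}/p$. In every case,
$$\sum_i\beta_i\lesssim de^{-\ell/16}+\ell^{-2}.$$

We bound the loss from $F^{(2)}$ by its entire mass. Summed over coordinates, this is $\lesssim r\ell(k+de^{-\ell/4})\lesssim\ell^{-2}$ under (ii), and $\lesssim r\ell(1+Ad^{7/9})\lesssim\ell^{-3/2}$ under (iii). The loss from $F^{(0)}$ is at most $\pi(\Omega^c)$ per coordinate. Altogether,
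$$\sum_i(1-|G_i|)\lesssim de^{-\ell/16}+\ell^{-3/2}.$$
It follows that $\sum_i\varepsilon_i\le1/\ell$ for large $C_0$.

### C.3 The one-dimensional spectral gaps

For a function $f$ of the fixed coordinate, put
$$\mathsf V(S)=\inf_c\int_S(f-c)^2d\pi,\qquad\mathsf E=\int\{f(y)-f(x)\}^2dG.$$
The law of $X$ is comparable to $\pi$ restricted to $\Omega$. It therefore suffices to prove
$$\mathsf V(\Omega)\lesssim\ell^7T\,\mathsf E. \tag{21}$$

**Moves scaled by the gradient.** Let $J=\Omega$ for an extreme coordinate. Under (ii) with $\delta\le\eta<1/2$, let $J=\{\eta A<|w|\le A\}$. In both situations, for $x,y\in J$ we have $a\in\Gamma$, $|az|\le4\ell$ and $\delta/|a|\le\eta$. Hence $\mu_2(a,z)\ge r/(5A\eta)$.

Convexity of $U$ gives $e^{az}\le\pi(x)/\pi(y)$. The density of $G^{(2)}$ on $J^2$ is thus at least
$$\frac{2r}{5A\eta}\cdot\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}.$$
Each of the two components of $J$ has length at least $A\eta/4$, and $\log\pi$ is $(A/\eta)$-Lipschitz on it. So $\sup_J\pi\lesssim A\pi(J)/\eta$, and the density is $\gtrsim(r/\ell)\,\pi(x)\pi(y)/\pi(J)$. Consequently
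$$\mathsf V(J)\lesssim(\ell/r)\,\mathsf E\le\ell^4T\,\mathsf E, \tag{22}$$
where we used $k\le T$ under (ii).

**Ordinary moves.** For a non-extreme coordinate, define the interval $I=\Omega\cap\{|a|\le2A\}$ under (ii), and $I=\Omega$ otherwise. Put $s=\min(\sigma,\eta/A,|I|)$. Since $\eta\ge\delta$, we have $s\ge\delta^2$.

If $x,y\in I$ and $|z|\le s$, then $\zeta(a)=\zeta(a')=1$, $|az|\le1$ and $\pi(x)\asymp\pi(y)$. Also $|L|\le1/\ell$ by (19). For such pairs, $G^{(1)}$ has density $\gtrsim p\,\pi(x)/s$.

Divide $I$ into $K=\lceil2|I|/s\rceil$ equal cells $I_j$, and let $\bar f_j$ be the Lebesgue average of $f$ on $I_j$. Applying the density bound within cells and between adjacent cells gives
$$\sum_j\int_{I_j}(f-\bar f_j)^2d\pi+\sum_{j<K}\pi(I_j)(\bar f_{j+1}-\bar f_j)^2\lesssim\mathsf E/p.$$
Let $I_{j_0}$ contain the mode. By unimodality, $\pi(I_j)\lesssim\pi(I_i)$ whenever $i$ lies between $j$ and $j_0$. The Cauchy–Schwarz inequality then gives $\pi(I_j)(\bar f_j-\bar f_{j_0})^2\lesssim K\mathsf E/p$. Summing over $j$ and using $K\lesssim\ell\max(1,\eta)/\sigma$, we obtain
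$$\mathsf V(I)\lesssim\frac{K^2}p\,\mathsf E\lesssim\frac{\ell^2\max(1,\eta)^2}{p\sigma^2}\,\mathsf E\le\ell^7T\,\mathsf E. \tag{23}$$
The last inequality holds because $\max(1,\eta)^2/\sigma^2\le T$ under (i) and (iii), while $1/(p\sigma^2)=\ell^5d\sigma^4=\ell^5T$ under (ii).

**Joining the two regions.** Either (22) or (23) already gives (21), except under (ii) with $\delta\le\eta<1/2$. In that case $\Omega=I\cup J$ and $I\cap J=\{t<|w|\le2t\}$, where $t=\eta A$. We claim that
$$\pi(I\cap J)\gtrsim\min\{\pi(I),\pi(J)\}. \tag{24}$$

If $t\le1$, the density bounds for $w$ give $\pi(I\cap J)\gtrsim t\gtrsim\pi(I)$. If $t>1$, the points at which $w=t$ and $w=2t$ are at least $\eta t/2$ apart, and $U'\ge t/\eta$ beyond the first of them. Translation gives $\pi(w>2t)\le e^{-1/2}\pi(w>t)$, and the same holds on the negative side. Thus $\pi(I\cap J)\gtrsim\pi(J)$, proving (24).

Let $c_I$ and $c_J$ be the minimising constants in $\mathsf V(I)$ and $\mathsf V(J)$. Then
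$$\pi(I\cap J)(c_I-c_J)^2\le2\mathsf V(I)+2\mathsf V(J).$$
Use on all of $\Omega$ the constant belonging to the more probable of the two sets. By (24), this gives $\mathsf V(\Omega)\lesssim\mathsf V(I)+\mathsf V(J)$, and (21) follows.

### C.4 Mixing

Lemma A.4 and $T\le d$ now give, for every $f:\mathbb R^d\to[0,1]$,
$$\mathrm{Var}_\pi f\le C_1\ell^7T\,\mathcal E(P,f)+\epsilon_0,\qquad\epsilon_0=C_1\ell^7de^{-\ell}+3\ell^{-1/2},$$
where $C_1\ge1$ is an absolute constant. Choose $C_0$ so that $\epsilon_0\le\epsilon^2/M^2$ for all $d$.

Algorithm 1 has the positive semidefinite kernel $P_\pi=(\mathrm{Id}+P)/2$. Put $g_t=P_\pi^t(M^{-1}d\pi_0/d\pi)$, which takes values in $[0,1]$, and let $v_t=\mathrm{Var}_\pi g_t$. Then
$$v_t-v_{t+1}=\mathcal E(P_\pi^2,g_t)\ge\mathcal E(P_\pi,g_t)\ge\frac{v_t-\epsilon_0}{2C_1\ell^7T}.$$
Hence $v_t\le\epsilon_0+\exp\{-t/(2C_1\ell^7T)\}$. Since $\|\pi_0P_\pi^t-\pi\|_{TV}\le M\sqrt{v_t}/2$, the theorem follows. ∎
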